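# The largest nonidentifiable outlier in normal samples of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate normal sample of size $n$, with unknown mean and covariance, contains up to $r$ outliers at arbitrary positions. We determine how remote they must be for identification without masking or swamping to be possible. The minimax distance for affine invariant methods is found explicitly, with an error tending to zero. The only assumption is that the regular observations outnumber both the outliers and the dimension by a fixed fraction of $n$. The optimum is attained by one method, which does not use $r$. Its extreme z-scores are as good as those of an oracle that knows the status of all the other observations. As a consequence, contaminants in the Davies–Gather outlier region can be identified as well as with known parameters if and only if $p\ln n\ln r=o(n)$.

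***Keywords:*** Outlier region; Masking and swamping; Unknown number of outliers; Minimax identification; High dimension

## 1 Introduction

For a single outlier in a normal sample, the classical rule rejects the observation with the largest studentized distance [23], and its optimality properties are well understood [2, 11]. When the number of outliers is unknown, they can hide one another. Many methods have been designed against this masking effect, for univariate data [1, 10, 19] and for multivariate data [7, 17, 20].

Davies and Gather [10] made the task precise: one should find all contaminants lying in an outlier region of the regular distribution. Particular methods have been compared by their masking breakdown points and by the largest outlier that they can miss [3, 4, 10]. These comparisons do not say what the best method can achieve.

Bagdonavičius and Petkevičius [1] showed that the question is not settled by a high breakdown point. They proved that estimating the parameters does not change the limit law of the extreme z-scores of a clean sample. They then simulated 100 contaminants just beyond the border of the outlier region, in a normal sample of size 1000. On average, the robust Davies–Gather method missed all 100, Rosner's method missed 55.8, and their own method missed 4.72. This raises the question of how much masking is unavoidable.

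We answer it for the normal family in any dimension. Let $x_n$ be the Mahalanobis radius of the border of the outlier region, let $b$ be the tolerated mean number of missed outliers, and put $\gamma=p/(n-r)$. We prove that the critical distance is

$$
\rho_n=\sqrt p+\frac{x_n-\sqrt p+\sqrt{\gamma/2}\;\Phi^{-1}(1-b/r)}{\sqrt{1-\gamma}}, \tag{1}
$$

up to $o(1)$. The same distance is needed by the classical rule when each observation is tested separately against a clean sample of size $n-r$. Thus, asymptotically, outliers gain nothing from hiding one another.

Section 2 formulates the problem. Section 3 introduces the method and gives the properties of its z-scores under contamination. Section 4 shows that the method is optimal, and Section 5 compares the results with earlier ones. The proofs are in the Appendix.

## 2 Outliers, outlier regions and identifiers

We observe $X_1,\dots,X_n\in\mathbf R^p$. For an unknown set $I$ of size $m$, the *regular* observations $X_i$, $i\in I$, are independent $N(\mu,\Sigma)$ vectors, with $\mu$ and $\Sigma>0$ unknown. The other observations, the *contaminants*, are arbitrary fixed points. By conditioning, this covers random contaminants with any joint law, provided that they are independent of the regular observations.

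Put $d(x)=((x-\mu)^T\Sigma^{-1}(x-\mu))^{1/2}$. Write $\chi_k$ for the square root of a $\chi^2_k$ variable, and set

$$\ell=\ln n,\qquad u(\beta)=\Phi^{-1}(1-\beta).$$

Let $n\alpha_n\to a\in(0,\infty)$. The usual choice is $\alpha_n=1-(1-\alpha)^{1/n}$. The *outlier region* is

$$out(\alpha_n)=\{x:d(x)\ge x_n\},\qquad \mathbf P\{\chi_p\ge x_n\}=\alpha_n .$$

An *identifier* is a possibly randomized rule that declares some observations to be outliers. It is *affine invariant* if nonsingular affine maps of the data do not change its decisions. As in [1], the *swamping value* $D_{NO}$ is the mean number of regular observations that are declared. The *masking value* $D_{ON}$ is the mean number of contaminants that are not declared.

Let $\mathcal M(r,\rho)$ be the model in which $\mu$, $\Sigma$ and $I$ are arbitrary, there are at most $r$ contaminants, and each of them satisfies $d(X_j)\ge\rho$. With known parameters, the rule $d(X_i)\ge x_n$ has $D_{NO}=m\alpha_n$ and $D_{ON}=0$ on $\mathcal M(r,x_n)$. With unknown parameters, we fix $b>0$ and require

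$$D_{NO}\le m\alpha_n,\qquad D_{ON}\le b\qquad\text{throughout }\mathcal M(r,\rho). \tag{2}$$

Define

$$\rho^*=\inf\{\rho:\ \text{some affine invariant identifier satisfies (2)}\}.$$

This is a minimax version of the largest nonidentifiable outlier of [4, 10]. Both $p$ and $r$ may depend on $n$.

**Condition A.** We have $r\to\infty$, and $n-r\ge\max(n/2,\,p)+\eta n$ for some fixed $\eta>0$.

**Remark 1.** Apart from the margin $\eta n$, this inequality is necessary for $\rho^*$ to be finite.

If $r\ge n/2$, take two normal samples of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ with very distant means. Either may be the regular one, so (2) fails for large $n$.

If $p-(n-r)\to\infty$, take a fixed number $k>b+1$ of remote generic contaminants, and one more repeated $r-k$ times. The distinct data points are then affinely independent. An invariant identifier cannot distinguish the $k$ single contaminants from the regular observations.

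## 3 New method

### 3.1 Preliminaries

Set $z_i=(1,X_i^T)^T$ and $G_S=\sum_{i\in S}z_iz_i^T$ for $S\subset\{1,\dots,n\}$. For any $i$, put

$$h_i(S)=z_i^TG_{S\setminus\{i\}}^{-1}z_i,\qquad R_i(S)=\sqrt{(|S|-p)\,h_i(S)},$$

with the value $\infty$ if the matrix is singular. If the observations in $J=S\setminus\{i\}$ have mean $\bar X_J$ and centred matrix of sums of squares and products $W_J$, then

$$h_i(S)=1/|J|+(X_i-\bar X_J)^TW_J^{-1}(X_i-\bar X_J). \tag{3}$$

So $R_i(S)$ is a multivariate z-score of $X_i$ with respect to the reference set $S$. Enlarging $S$ can only decrease $h_i(S)$. We call $R_i=R_i(I)$ the *oracle z-scores*.

### 3.2 Robust z-scores

Put

$$w=\sqrt p+\sqrt\ell,\qquad K=\frac{n}{w\ell^2},\qquad L=\frac K\ell,\qquad t_0(s)=\sqrt p+0.9\sqrt{\frac{\ell s}{s-p}} .$$

A set $S$ of size $s$ is *admissible* if the following conditions hold.

a) $s\ge\max(n/2,p)+\eta n$.

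b) At most $\eta n$ indices $i\in S$ have $R_i(S)>\sqrt p+\ell^{1/4}$.

c) For some matrix $\Gamma$ with $\|\Gamma-\mathrm{Id}\|_F\le\ell/\sqrt n$, all but at most $L$ indices $i\notin S$ satisfy
$$\sqrt{s-p}\,\|\Gamma G_S^{-1/2}z_i\|>t_0(s).$$

Here $\|\cdot\|_F$ is the Frobenius norm. For $\Gamma=\mathrm{Id}$, the last inequality is $R_i(S)>t_0(s)$. The small perturbation $\Gamma$ protects against the rare samples in which a whole cluster of contaminants has its distance underestimated.

Let $\hat S$ be an admissible set of the **smallest** size, with ties broken lexicographically. If there is none, take $\hat S=\{1,\dots,n\}$. The idea is that an admissible set cannot omit many regular observations, whichever contaminants it contains. An admissible set no larger than $I$ therefore has room for only a few contaminants.

To remove the influence of these few, define the *robust z-scores*

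$$\hat R_i=\max_{D\subset\hat S,\ |D|\le K}\sqrt{(|\hat S|-p)\,h_i(\hat S\setminus D)} .$$

An affine map of the data multiplies all the vectors $G_S^{-1/2}z_i$ by one orthogonal matrix. Hence $\hat S$ and $\hat R_i$ are affine invariant.

**Theorem 3.1.** *Suppose that Condition A holds, that $m\ge n-r$, and that*

$$\sum_{j\notin I}\mathbf P\{R_j\le t_0(m)\}\le L/4. \tag{4}$$

*Then, with probability $1-O(n^{-5})$, we have $|\hat S\setminus I|\le|I\setminus\hat S|\le K$ and*

$$\hat R_i\ge(1-CK/n)R_i\ \text{ for all } i,\qquad \hat R_i^2\le R_i^2+Cw/\ell\ \text{ for all } i\in I. \tag{5}$$

*The constants depend only on $\eta$.*

**Remark 2.** The extreme regular z-scores have order $w$ and fluctuate on the scale $\ell^{-1/2}$. By (5), they are reproduced with the smaller error $O(1/\ell)$. Thus Theorem 3.1 is a counterpart, for heavily contaminated data of any dimension, of the limit theorems of [1] for clean normal samples. Assumption (4) only asks that the oracle itself does not miss too many contaminants.

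### 3.3 Outlier identification method

Put $\varepsilon_n=\ell^{-3/4}$ and

$$t(s)=\sqrt p+(x_n-\sqrt p)\sqrt{\frac s{s-p}},\qquad \sigma(s)=\sqrt{\frac p{2(s-p)}},\qquad \rho_n(s,r)=t(s)+\sigma(s)u(b/r).$$

The distance (1) is $\rho_n=\rho_n(n-r,r)$.

**Step 1.** Find $\hat S$ and compute the robust z-scores.

**Step 2.** Declare $X_i$ to be an outlier if $\hat R_i^2>1+(t(|\hat S|)+\varepsilon_n)^2$.

The added 1 compensates for the first term of (3). The method uses $\alpha_n$ and $\eta$, but not $r$ or $b$.

**Theorem 3.2.** *Under Condition A, for all large $n$, this method satisfies (2) with $\rho=\rho_n+2\varepsilon_n$.*

## 4 Optimality of the method

**Theorem 4.1.** *Suppose that Condition A holds, and put $r_1=\min(r,\lfloor n/\ell^{12}\rfloor)$. Then*

$$\rho_n(n-r,r_1)-o(\ell^{-1/2})\le\rho^*\le\rho_n+2\varepsilon_n. \tag{6}$$

*Consequently,*

$$\rho^*=\rho_n+O\!\left(\frac{\ln\ln n}{\sqrt{\ln n}}\right).$$

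*The error is $o(1/\sqrt{\ln n})$ if $r\le n/\ell^{12}$ or $p=o(n/\ln^2\ell)$. If invariance is not required, the lower bound in (6) holds with $n-r$ replaced by $n-r+p+1$.*

**Remark 3.** An error $o(1/\sqrt{\ln n})$ corresponds to multiplying $\alpha_n$ by $1+o(1)$. At first order, if $p/\ln n\to\infty$, $p/(n-r)\to\gamma$ and $\ln r/\ln n\to\beta$, the theorem gives

$$(\rho^*)^2=p+\left(2\,\frac{1+\sqrt{\beta\gamma}}{\sqrt{1-\gamma}}+o(1)\right)\sqrt{p\ln n}.$$

With known parameters the coefficient is 2. For $p=0.3n$ and $r=0.4n$ it is $2+2\sqrt2$.

The next theorem says exactly when the original task of Davies and Gather can be carried out in full. It concerns all identifiers, invariant or not.

**Theorem 4.2.** *Under Condition A, identifiers with*

$$D_{NO}\le(1+o(1))\,m\alpha_n\quad\text{and}\quad D_{ON}\to0,\quad\text{uniformly on }\mathcal M(r,x_n),$$

*exist if and only if $p\ln n\ln r=o(n)$.*

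In particular, for univariate normal data the masking near the border observed in [1] can be removed completely in the limit. This holds for any fixed proportion of outliers below one half.

## 5 Comparison with known results

**Robust distances.** The methods of [7, 17, 20] compute distances from a robust fit, and we borrow their idea of searching for a clean subset. Their calibration, like the asymptotic theory of the forward search in [12], concerns clean data. The results of [3, 4, 10] allow contamination, but concern given rules in fixed dimension. We know of no earlier determination of $\rho^*$.

**Oracle properties.** The closest results are univariate. Roquain and Verzelen [18], following Carpentier et al. [6], allow contaminants anywhere. They show that the Benjamini–Hochberg rule with known parameters can be mimicked when $r\ll n/\ln n$, and not when $r\gg n/\ln n$. Theorem 4.2 shows that the outlier-region problem has no such sparsity barrier. Berenguer-Rico, Johansen and Nielsen [5] study outliers lying outside the range of the regular observations. In the location-scale case they prove that least trimmed squares is then asymptotically normal at the parametric rate.

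**Robust estimation.** The optimal relative error of a covariance estimator under contamination has order $\sqrt{p/n}+r/n$ in operator norm [8]. Used directly, this controls distances only up to $p/\sqrt n+r\sqrt p/n$, whereas we need accuracy $o(1)$. Arguing through the overlap of a candidate set with the regular set is standard in that literature; see [21].

**Breakdown.** Affine equivariant scatter estimators break down at about $(n-p)/2$ replaced observations or fewer [9]. Condition A allows more contaminants than this. There is no contradiction, because our contaminants do not depend on the realized regular observations.

## 6 Conclusion

For normal samples, the distance needed to identify an unknown number of outliers is asymptotically the distance needed to test them one at a time against a clean sample. It is given by (1), essentially throughout the range in which it is finite.

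The results are asymptotic, and the method searches over subsets, so it serves as a benchmark rather than as a practical algorithm. Three questions remain open: whether (1) is attainable in polynomial time, whether non-invariant identifiers can improve on it when $p$ is nearly proportional to $n$, and what the next term is when both $p$ and $r$ are nearly proportional to $n$.

## Appendix A. Proofs of the theorems

We take $\mu=0$, $\Sigma=\mathrm{Id}$ and $n$ large. Positive constants $c,C$ may change from line to line and depend only on fixed parameters such as $\eta,a,b$. The abbreviation *w.h.p.* means with probability $1-O(n^{-5})$. For matrices, $\|\cdot\|$ is the operator norm, and $G\succeq c$ means $G\succeq c\,\mathrm{Id}$.

The matrix with rows $z_i^T$, $i\in S$, is denoted by $Z_S$. A *normal design* is a matrix with independent rows $(1,Y_i^T)$, where $Y_i\sim N(0,\mathrm{Id}_p)$. The letter $\xi$ denotes a standard normal variable.

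### Standard facts

**(F1)** [14, 15] If $Y$ is a standard normal vector, then

$$\mathbf P\{Y\in\mathcal A\}\,\mathbf P\{\operatorname{dist}(Y,\mathcal A)\ge x\}\le e^{-x^2/4}.$$

A 1-Lipschitz function of $Y$ has variance at most 1, and it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. Hence, for a normal design $Z$ with $k$ rows and a fixed $Q\succeq0$,

$$\mathbf P\Big\{\big|\,\|ZQ^{1/2}\|_F-\sqrt{k\operatorname{tr}Q}\,\big|>\|Q\|^{1/2}(1+x)\Big\}\le2e^{-x^2/2}. \tag{7}$$

**(F2)** By [13, Lemma 1], $Y^TQY\le\operatorname{tr}Q+2\|Q\|_F\sqrt y+2\|Q\|y$ with probability at least $1-e^{-y}$. For a normal design, the column of ones adds a centred normal term with variance at most $4k\|Q\|^2$. So, with probability at least $1-2e^{-y}$,

$$\|ZQ^{1/2}\|_F^2\le k\operatorname{tr}Q+2\|Q\|_F\sqrt{ky}+2\|Q\|\,(y+\sqrt{2ky}). \tag{8}$$

**(F3)** [22] A standard $p\times p$ Wishart matrix $W$ with $m$ degrees of freedom satisfies

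$$\mathbf E\operatorname{tr}W^{-1}=\frac p{m-p-1},\qquad \mathbf E\operatorname{tr}W^{-2}=\frac{p(m-1)}{(m-p)(m-p-1)(m-p-3)}.$$

For fixed $v$, the variable $v^TW^{-1}v$ has the law of $\|v\|^2/\chi^2_{m-p+1}$. By (3), for $i\in I$ and $j\notin I$,

$$R_i^2\overset d=\frac{m-p}{m-1}+\frac m{m-1}\,\chi_p^2\,\frac{m-p}{\chi^2_{m-p-1}},\qquad R_j^2\overset d=1-\frac pm+\|X_j-\bar X_I\|^2\frac{m-p}{\chi^2_{m-p}}, \tag{9}$$

with independent factors. In particular, $\mathbf E(R_i-\sqrt p)_+^2\le C$ for $i\in I$.

**(F4)** The density $f$ of $\chi_p$ is log-concave, with $-(\ln f)'(x)=x-(p-1)/x$. At $x=\sqrt p+y$, $y\ge0$, this lies between $y$ and $2y+1$. So the hazard rate there lies between $y$ and $C(y+1)$. Since $f(\sqrt p)\ge c$, we also have $f(\sqrt p+y)\ge ce^{-y^2-y}$. It follows that

$$\sqrt\ell-C\le x_n-\sqrt p\le\sqrt{2\ell}+C,$$

and that the hazard rate near $x_n$ has exact order $\sqrt\ell$.

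**(F5)** Let $N\ge n/\ell^3$. By Cramér's moderate deviation theorem [16, Ch. VIII], the quantile coupling gives $\chi_N=\sqrt N+\xi/\sqrt2+O(n^{-1/3})$ for $|\xi|\le4\sqrt\ell$. Change the sign of $\xi$. For $N\ge\eta n/2$ and $|x-\sqrt p|\le C\sqrt\ell$, we get

$$x\sqrt N/\chi_N=x+\xi\sqrt{p/(2N)}+O(n^{-1/3}),\qquad|\xi|\le4\sqrt\ell . \tag{10}$$

Let $s\ge p+\eta n$, and let $\xi$ be independent of $\chi_p$. Then $\chi_p+\sigma(s)\xi$ can be coupled with a copy of $\sqrt p+(\chi_p-\sqrt p)\sqrt{s/(s-p)}$ so that they differ by $O(1/\ell)$ w.h.p. Indeed, if $p\le n/\ell^3$, both are that close to $\chi_p$. Otherwise, both are that close to a normal variable with mean $\sqrt p$ and variance $s/(2(s-p))$. By (F4), if $y\le1$ and $y\ell\to\infty$, then

$$
\begin{aligned}
\mathbf P\{\chi_p+\sigma(s)\xi>t(s)+y\}&\le\alpha_ne^{-cy\sqrt\ell}+O(n^{-5}),\\
\mathbf P\{\chi_p+\sigma(s)\xi>t(s)-y\}&\ge\alpha_ne^{cy\sqrt\ell}-O(n^{-5}).
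\end{aligned} \tag{11}
$$

**(F6)** Let $G=M+Z^TZ\succeq cn$ and $G'=M+Z'^TZ'\succeq cn$, where $\|Z\|,\|Z'\|\le7\sqrt n$. Then $\|G-G'\|_F\le14\sqrt n\,\|Z-Z'\|_F$. A Lipschitz function applied to symmetric matrices is Lipschitz in Frobenius norm with the same constant. Therefore

$$n\|G^{-1/2}-G'^{-1/2}\|_F+n^{3/2}\|G^{-1}-G'^{-1}\|_F+\sqrt n\,\|ZG^{-1/2}-Z'G'^{-1/2}\|_F\le C\|Z-Z'\|_F. \tag{12}$$

### Two lemmas

**Lemma A.1.** *For each $\delta>0$ there is $c_\delta\in(0,1)$ with the following property. Let $Z$ be a normal design with $N\le n$ rows, and let $E$ be a fixed subspace with $\dim E\le N-\delta n$. With probability at least $1-e^{-5n}$, we have $\|Z\|\le7\sqrt n$ and $\|Zv\|^2\ge c_\delta n\|v\|^2$ for all $v\in E$.*

**Proof.** The normal part of $Z$ has norm at most $6\sqrt n$, except with probability $e^{-8n}$. Let $v=(v_0,v')$ be a unit vector. If $\|v'\|\le\sqrt\delta/24$, this norm bound gives $\|Zv\|\ge\sqrt{\delta n}/2$. Otherwise $Zv$ has density at most $C^N$, so $\mathbf P\{\|Zv\|\le8\epsilon\sqrt n\}\le(C\epsilon)^N$.

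The unit sphere of $E$ has an $\epsilon$-net with at most $(3/\epsilon)^{\dim E}$ points. The union bound over the net is $C^n\epsilon^{\delta n}\le e^{-8n}$ for small $\epsilon$. Outside these events, $\|Zv\|\ge\epsilon\sqrt n$ on the whole sphere. ∎

A union bound over subsets shows that the event

$$\mathcal G=\{\|Z_I\|\le7\sqrt n,\ \ G_T\succeq cn\text{ for all }T\subset I\text{ with }|T|\ge p+\eta n/2\}$$

has probability at least $1-e^{-4n}$.

The next lemma shows that moderate z-scores of $\eta n$ regular observations control the fitted matrix, whatever the other observations are.

**Lemma A.2.** *Let $Z$ be a normal design with $N=\lceil\eta n\rceil$ rows $z_i^T$. Fix $M\succeq0$ and $h\le2/\eta$. Put*

$$G=M+Z^TZ,\qquad G_i=G-z_iz_i^T,\qquad h_i=z_i^TG_i^{-1}z_i.$$

*With probability at least $1-e^{-3n}$,*

$$\max_ih_i\le h\quad\Longrightarrow\quad G\succeq cn\ \text{ and }\ \sqrt{\operatorname{tr}G^{-1}}\le\sqrt h+C/\sqrt n .$$

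*The constants do not depend on $M$ or $h$.*

**Proof.** Put $\kappa=1/(3+6/\eta)$, $N_0=\lfloor(1-\kappa)N\rfloor$ and $c_1=c_{\kappa\eta/2}$. The premise implies

$$z_i^TG^{-1}z_i=h_i/(1+h_i)\le1-3\kappa.$$

Let $E$ be spanned by the eigenvectors of $M$ with eigenvalues at most $\kappa c_1n$.

Suppose first that $\dim E>N_0$, and choose $E'\subset E$ of dimension $N_0$. On the event of Lemma A.1 for $E'$, we have $v^TGv\le(1+\kappa)\|Zv\|^2$ for $v\in E'$. Now $z_i^TG^{-1}z_i=\max_v(z_i^Tv)^2/v^TGv$. Restricting the maximum to $E'$ and summing over $i$ gives

$$\sum_iz_i^TG^{-1}z_i\ge N_0/(1+\kappa)>(1-3\kappa)N.$$

So the premise fails on that event.

Suppose now that $\dim E\le N_0$. Apply Lemma A.1 to $Z$, and to $Z$ with each single row removed. Let $v$ be a unit vector, and let $v_\perp$ be its component orthogonal to $E$. If $\|v_\perp\|\ge\sqrt{c_1}/28$, then $v^TMv\ge cn$. Otherwise, each of these designs maps $v$ to a vector of norm at least $\sqrt{c_1n}/4$. Hence

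$$\mathcal G_0=\{\|Z\|\le7\sqrt n,\ G_i\succeq cn\text{ for all }i\}$$

has probability at least $1-e^{-4n}$.

Let $\psi(x)=x/\sqrt{1+x^2/n}$, which is increasing and 1-Lipschitz. Define

$$F=\sqrt n\,\|G^{-1/2}\|_F,\qquad H=\sqrt{n/N}\,\|ZG^{-1/2}\|_F=\Big(\frac1N\sum_i\psi(\sqrt{nh_i})^2\Big)^{1/2}.$$

We have $F^2\le n\operatorname{tr}G_i^{-1}$. Applying (7) to row $i$, conditionally on the other rows, gives $\mathbf E[(F-\sqrt{nh_i})_+\mathbf 1_{\mathcal G_0}]\le C$. Also,

$$H\ge\psi(F)-\frac1N\sum_i(F-\sqrt{nh_i})_+.$$

By Markov's inequality, $\mathcal A=\mathcal G_0\cap\{H\ge\psi(F)-C\}$ has probability at least $1/2$ for large $C$.

By (F1), with probability at least $1-e^{-3n}$, the design lies in $\mathcal G_0$ and within distance $4\sqrt n$ of $\mathcal A$. By (12), $F$ and $H$ are $C/\sqrt n$-Lipschitz on $\mathcal G_0$. So $H\ge\psi(F)-C$ on this event, with a larger $C$.

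The premise gives $H\le\psi(\sqrt{nh})$. Both $F$ and $\sqrt{nh}$ lie in $[0,C\sqrt n]$, where $\psi'\ge c$. Therefore $F\le\sqrt{nh}+C$. ∎

### Proof of Theorem 3.1

We work on $\mathcal G$ and on the event $\max_{i\in I}\|z_i\|\le Cw$, which holds w.h.p.

**Step 1: $I$ is admissible w.h.p.** Let $\mathcal A$ be the set of regular samples in $\mathcal G$ for which $\sum_{i\in I}(R_i-\sqrt p)_+^2\le Cn$ and at most $L$ contaminants have $R_j\le t_0(m)$. By (F3), (4) and Markov's inequality, $\mathbf P(\mathcal A)\ge1/2$. By (F1), w.h.p. $Z_I$ lies within distance $5\sqrt\ell$ of some $Z_I'\in\mathcal A$. Put $G_I'=Z_I'^TZ_I'$.

For $i\in I$ we have $R_i=\sqrt{m-p}\;v_i/\sqrt{1-v_i^2}$, where $v_i$ is the norm of row $i$ of $Z_IG_I^{-1/2}$. On $\mathcal G$ we have $h_i(I)\le C$, so $v_i\le1-c$. By (12), the vectors $(R_i)_{i\in I}$ of the two samples are at distance $O(\sqrt\ell)$.

Hence the observed sample also satisfies $\sum_{i\in I}(R_i-\sqrt p)_+^2\le Cn$. At most $Cn/\sqrt\ell$ of its scores exceed $\sqrt p+\ell^{1/4}$, which gives b).

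Take $\Gamma=G_I'^{-1/2}G_I^{1/2}$. By (12), $\|\Gamma-\mathrm{Id}\|_F\le C\sqrt{\ell/n}$, and c) follows from $Z_I'\in\mathcal A$. Condition a) follows from Condition A.

In Steps 2 and 3 we show that, w.h.p., no admissible $S$ has both $s=|S|\le m$ and $k=|I\setminus S|>K$. Suppose that $S$ is such a set. Then $|S\setminus I|\le k$. Put

$$T=S\cap I,\qquad \nu=s-p,\qquad Q_S=\nu G_S^{-1},\qquad\lambda=\ln(en/k),\qquad\tau=\sqrt p+2\ell^{1/4}.$$

**Step 2: a rough bound on $k$.** We have $|T|\ge s+m-n\ge2\eta n$. By b), there is $U\subset T$ of size $\lceil\eta n\rceil$ on which $R_i(S)\le\sqrt p+\ell^{1/4}$.

For each fixed pair $(S,U)$, apply Lemma A.2 conditionally on $M=G_{S\setminus U}$, with $h=(\sqrt p+\ell^{1/4})^2/\nu$. There are at most $3^n$ pairs. So w.h.p. every admissible $S$ satisfies

$$\|Q_S\|\le C,\qquad\operatorname{tr}Q_S\le\tau^2. \tag{13}$$

By c), there is $A\subset I\setminus S$ of size $k'\ge k-L\ge(1-1/\ell)k$ with $\|Z_AQ_S^{1/2}\Gamma^T\|_F\ge\sqrt{k'}\,t_0(s)$. Replacing $\Gamma$ by $\mathrm{Id}$ changes the left side by at most

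$$\|Z_I\|\,\|Q_S\|^{1/2}\,\|\Gamma-\mathrm{Id}\|_F\le C\ell.$$

This is less than $\sqrt{k'}$, because $K\ge c\sqrt n/\ell^2$. Thus

$$\|Z_AQ_S^{1/2}\|_F\ge\sqrt{k'}\,(t_0(s)-1). \tag{14}$$

For given $k$, there are at most $(en/k)^{2k}2^k\le e^{3k\lambda}$ pairs $(S,A)$. For each fixed pair, $Z_A$ is independent of the observations in $S$. Let $Q\succeq0$ be any prescribed function of those observations. By (7) with $x=\sqrt{8k\lambda}$, w.h.p.

$$\Big|\,\|Z_AQ^{1/2}\|_F/\sqrt{k'}-\sqrt{\operatorname{tr}Q}\,\Big|\le C\sqrt{\lambda\|Q\|} \tag{15}$$

for all $k>K$ and all these pairs.

Take $Q=Q_S$. Then (13)–(15) give $t_0(s)-1\le\tau+C\sqrt\lambda$. So $\lambda\ge c\ell$, that is, $k\le en^{1-c}$. If $p\le\ell^2$, then $K\ge n/(2\ell^3)$, which contradicts $k>K$.

**Step 3: the case $p>\ell^2$.** Now $k=o(n)$, so $Q_T=\nu G_T^{-1}$ satisfies $\|Q_T\|\le C$ on $\mathcal G$. We first show that, w.h.p. and uniformly in $S$,

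$$\operatorname{tr}Q_T\le(1+o(1))p,\qquad\|Q_T\|_F\le(1+o(1))\sqrt{ps/(s-p)}. \tag{16}$$

The lower $p\times p$ block of $G_I$ is a Wishart matrix $W$ with $m$ degrees of freedom. By interlacing, $\operatorname{tr}G_I^{-j}\le\operatorname{tr}W^{-j}+(cn)^{-j}$ on $\mathcal G$ for $j=1,2$. By (F3) and Markov's inequality at $1+1/\ell$ times the mean, each of the bounds

$$(m-p)\operatorname{tr}G_I^{-1}\le(1+o(1))p,\qquad(m-p)\|G_I^{-1}\|_F\le(1+o(1))\sqrt{pm/(m-p)}$$

holds on a subset of $\mathcal G$ of probability at least $1/(3\ell)$. By (F1) with $x=5\sqrt\ell$ and by (12), both hold w.h.p.

The matrix $G_T^{-1}-G_I^{-1}=G_T^{-1}G_{I\setminus T}G_I^{-1}$ is positive semidefinite. Its norm is at most $C/n$, and its trace is at most $Ckp/n^2=o(p/n)$. Hence its Frobenius norm is $o(\sqrt p/n)$. Since $s\le m$, (16) follows.

Put $B=\sqrt{p\ell s/(s-p)}$, and write $Q_S=Q_T-\Delta$, where $0\preceq\Delta\preceq Q_T$. We bound the two parts separately, so that the choice of contaminants does not enter the union bound for the main part.

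For given $k$, there are at most $e^{k\lambda}2^k$ pairs $(T,A)$. Apply (8) to $Z_A$ and $G_T^{-1}$ with $y=k(\lambda+1)$, and multiply by $\nu$. Since $k>K$, we have $\lambda\le(1/2+o(1))\ell$. Also $\ell=o(B)$. By (16), w.h.p.

$$\frac1{k'}\|Z_AQ_T^{1/2}\|_F^2\le\operatorname{tr}Q_T+(\sqrt2+o(1))B. \tag{17}$$

Let $x=(\operatorname{tr}Q_T-\tau^2)_+$. Then $x\le\operatorname{tr}\Delta$ by (13), and $x=o(p)$ by (16). Using (15) with $Q=\Delta$, we get

$$\frac1{k'}\|Z_A\Delta^{1/2}\|_F^2\ge(\sqrt x-C\sqrt\lambda)_+^2\ge x-2C\sqrt{x\lambda}\ge\operatorname{tr}Q_T-\tau^2-o(B).$$

Subtract this from (17). Since $\tau^2=p+o(B)$,

$$\frac1{k'}\|Z_AQ_S^{1/2}\|_F^2\le p+(\sqrt2+o(1))B.$$

By (14), the left side is at least $p+(1.8-o(1))B$. This is a contradiction.

By Step 1, $|\hat S|\le m$. Hence $|\hat S\setminus I|\le|I\setminus\hat S|\le K$ w.h.p.

**Step 4: the z-scores.** The choice $D=\hat S\setminus I$ gives $\hat S\setminus D\subset I$. So $\hat R_i^2\ge(m-K-p)h_i(I)$, which proves the first inequality in (5).

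Let $i\in I$ and $J=I\setminus\{i\}$. For every permitted $D$, the set $\hat S\setminus D$ contains $J\setminus D'$ for some $D'\subset J$ with $|D'|\le2K$. By the Woodbury identity,

$$G_{J\setminus D'}^{-1}-G_J^{-1}=G_J^{-1}Z_{D'}^T\big(\mathrm{Id}+Z_{D'}G_{J\setminus D'}^{-1}Z_{D'}^T\big)Z_{D'}G_J^{-1}.$$

The middle factor has norm at most $C$ on $\mathcal G$.

Since $z_i$ is independent of $Z_J$, w.h.p. for all $i\in I$ and $j\in J$,

$$|z_i^TG_J^{-1}z_j|\le5\sqrt\ell\,\|G_J^{-1}z_j\|\le Cw\sqrt\ell/n.$$

Therefore $\hat R_i^2\le R_i^2+CKw^2\ell/n=R_i^2+Cw/\ell$. ∎

### Proof of Theorem 3.2

Write $t=t(m)$, $\sigma=\sigma(m)$ and $\rho=\rho_n+2\varepsilon_n$. The functions $t(s)$ and $\sigma(s)$ decrease in $s$, so $\rho\ge t+\sigma u(b/r)+2\varepsilon_n$. By (F4), $t\ge t_0(m)$ and $cw\le t\le Cw$.

Let $j$ be a contaminant. Projecting $\bar X_I$ on the direction of $X_j$ shows that $\|X_j-\bar X_I\|\ge\rho-4\sqrt{\ell/m}$ w.h.p. The term $p/m$ in (9) changes a square root of size at least $\sqrt p$ by $O(n^{-1/2})$. So (9) and (10) give

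$$
\begin{aligned}
\mathbf P\{R_j^2\le1+(t+\tfrac32\varepsilon_n)^2\}&\le\mathbf P\{\sigma\xi\le-\sigma u(b/r)-\varepsilon_n/4\}+O(n^{-5})\\
&\le\frac br\,e^{-c\varepsilon_n}+O(n^{-5}).
\end{aligned} \tag{18}
$$

In particular (4) holds, and Theorem 3.1 applies. On its event, $t(|\hat S|)=t+O(1/\ell)$. By (5), an undeclared contaminant then satisfies the inequality on the left of (18). Hence

$$D_{ON}\le be^{-c\varepsilon_n}+O(n^{-4})\le b.$$

On the same event, a declared regular observation has $R_i^2>1+(t+\varepsilon_n/2)^2$. By (9)–(11), it is declared with probability at most

$$\mathbf P\{\chi_p+\sigma\xi>t+\varepsilon_n/4\}+O(n^{-5})\le\alpha_ne^{-c\ell^{-1/4}}+O(n^{-5})\le\alpha_n .\qquad∎$$

### Proof of Theorem 4.1

The upper bound is Theorem 3.2. The error estimates follow from (6), because $\sigma(n-r)\le C\sqrt{p/n}$ and $u(b/r)-u(b/r_1)\le C\ln\ell/\sqrt\ell$.

For the lower bound, fix $\epsilon\in(0,1)$ and put

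$$s=n-r,\quad t=t(s),\quad\sigma=\sigma(s),\quad\zeta=u(b/r_1),\quad\rho=t+\sigma\zeta-\frac\epsilon{\sqrt\ell},\quad\pi=\mathbf P\{\chi_p\ge\rho\}.$$

Note that $\zeta\to\infty$. Suppose that, along a subsequence, an invariant identifier satisfies (2) with this $\rho$. By permuting the observations at random, we may assume that it treats them symmetrically. Each regular observation is then declared with probability at most $\alpha_n$.

**Case 1: $p\le n/\ell^3$.** Here $\rho=x_n-(\epsilon+o(1))/\sqrt\ell$, so $\pi\ge\alpha_ne^{c\epsilon}$. Draw $X_2,\dots,X_r$ independently from the standard normal law conditioned on $\|x\|\ge\rho$, and let $X_{r+1},\dots,X_n$ be regular.

If $X_1$ has the same conditional law, it is declared with probability at least $1-b/r$. A regular $X_1$ is therefore declared with probability at least $\pi(1-b/r)>\alpha_n$. This is a contradiction.

**Case 2: $p>n/\ell^3$.** Contaminants lying exactly on an ellipsoid would carry information about $\Sigma$. We therefore randomize their distances slightly.

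*The contaminants.* Put $\kappa=\min(1/2,\,1/(\sigma\sqrt\ell))$. Let $V$ equal $\rho$ with probability $1-\kappa$, and otherwise have the law of $\chi_p$ given $\chi_p\ge\rho$. Let $\Lambda$ be an independent standard Laplace variable. Let $g$ be the density of

$$V+\frac1\ell+\frac\Lambda{8\ell^2},$$

conditioned to be positive. By (F4) and the monotonicity of $f$ beyond $\rho$:

- $|(\ln g)'|\le8\ell^2$;
- $g$ has mass $O(n^{-8})$ outside $[\rho,\sqrt p+C\sqrt\ell]$;
- $g$ has mass at least $(1-\kappa)(1-n^{-8})$ on $[\rho,\rho+2/\ell]$;
- $g(x)\ge\kappa f(x)/(2\pi)$ for $x\ge\rho+2/\ell$.

Let $X_2,\dots,X_{r_1}$ be independent spherically symmetric vectors whose norms have density $g$. If $r>r_1$, draw one more such vector and repeat it $r-r_1$ times. Let $X_{r+1},\dots,X_n$ be regular.

Denote by $q(x)$ the probability that $X_1$ is not declared when $X_1=(x,0,\dots,0)^T$. By rotation invariance, this probability is the same for every $X_1$ of norm $x$. Apply (2) first with $X_1$ drawn like $X_2$, and then with $X_1$ regular. This gives

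$$\int qg\le\frac{b+O(n^{-6})}{r_1},\qquad\int(1-q)f\le\alpha_n+O(n^{-7}). \tag{19}$$

*The first coordinates are almost normal.* Write one of the other contaminants as $y=(y_1,y')$. Except with probability $O(n^{-8})$, it lies in

$$\mathcal H=\{|y_1|\le5\sqrt\ell,\ \ |\,\|y'\|-\sqrt p\,|\le C\sqrt\ell\}.$$

Its density relative to the standard normal law is $(g/f)(\|y\|)$. On $\mathcal H$ we have $\|y\|-\|y'\|\le C\ell/\sqrt p$, and $|(\ln(g/f))'|\le C\ell^2$ on the relevant range.

Let $P_1$ be the law of $y$ given $\mathcal H$. Let $P_2$ have the same law of $y'$, with $y_1$ an independent standard normal variable truncated to $|y_1|\le5\sqrt\ell$. The preceding bounds give

$$|\ln(dP_1/dP_2)|\le\theta:=C\ell^3/\sqrt p.$$

Hence this logarithm has mean $O(\theta^2)$ under both laws. There are at most $r_1$ distinct contaminants other than $X_1$. By Hoeffding's inequality, their total log-likelihood ratio is

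$$O\big(r_1\theta^2+\theta\sqrt{r_1\ell}\big)=O(1/\ell)$$

under both laws, except with probability $O(n^{-7})$.

Define $\tilde q$ like $q$, but with these contaminants drawn from $P_2$ with the truncation of $y_1$ removed. Uniformly in $x$,

$$\tilde q\le(1+C/\ell)q+O(n^{-7}),\qquad 1-\tilde q\le(1+C/\ell)(1-q)+O(n^{-7}).$$

So (19) gives

$$\int\tilde qg\le(1+C/\ell)\frac b{r_1},\qquad\int(1-\tilde q)f\le(1+C/\ell)\alpha_n. \tag{20}$$

*Reduction to a scale family.* Consider the distinct observations other than $X_1$. Their first coordinates now form a standard normal vector $Y$. It is independent of the matrix $X'$ of their other coordinates, which has rank $p-1$. Regress $Y$ on $X'$:

$$Y=X'\hat\beta+\chi_Nv,\qquad\|v\|=1,\qquad N=s-p+O(r_1).$$

Here $\chi_N$ is independent of $(X',v)$.

The linear map $(y_1,y')\mapsto((y_1-\hat\beta^Ty')/\chi_N,\,y')$ sends $X_1$ to $(x/\chi_N,0)$. It sends the other distinct observations to the rows of $(v,X')$. By invariance, after averaging over $(X',v)$,

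$$\tilde q(x)=\mathbf E\,\varphi(x\sqrt N/\chi_N)$$

for some function $\varphi$ with values in $[0,1]$ that does not depend on $x$.

*The Neyman–Pearson bound.* By (20), some $x_0\in[\rho,\rho+2/\ell]$ satisfies

$$\tilde q(x_0)\le\beta:=\frac{(1+C/\ell)\,b}{(1-\kappa)r_1}.$$

Let $t^*$ be the lower $\beta$-quantile of $x_0\sqrt N/\chi_N$. We have

$$u(\beta)\ge\zeta-C(\kappa+1/\ell)/\zeta,\qquad\sigma\kappa\le\ell^{-1/2},\qquad\sqrt{p/(2N)}=\sigma+O(\ell^{-12}).$$

Thus (10) gives

$$t^*=x_0-\sigma u(\beta)+O(1/\ell)\le t-\frac{\epsilon}{2\sqrt\ell}.$$

The density of $x\sqrt N/\chi_N$ at $y>0$ is proportional to $x^Ny^{-N-1}e^{-Nx^2/(2y^2)}$. This family has a monotone likelihood ratio. By the Neyman–Pearson lemma,

$$1-\tilde q(x)\ge\mathbf P\{x\sqrt N/\chi_N>t^*\}\qquad\text{for }x\le x_0.$$

Integrate this against $f$ over $x\le\rho$, and use $f\le2\pi g/\kappa$ for $x\ge\rho+2/\ell$. We obtain

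$$\int(1-\tilde q)f\ge\mathbf P\{\chi_p\sqrt N/\chi_N>t^*\}-\mathbf P\{\rho\le\chi_p\le\rho+2/\ell\}-\frac{2\pi}\kappa\int\tilde qg .$$

By (10) and (11), the first term is at least $\alpha_ne^{c\epsilon}-O(n^{-5})$.

Since $\rho\ge x_n+\sigma-\ell^{-1/2}$, (F4) gives $\pi\le C\alpha_ne^{-c\sigma\sqrt\ell}$. The second term is at most $C\pi/\sqrt\ell$, and the third is at most $C\pi(1+\sigma\sqrt\ell)/r_1$. Both are $o(\alpha_n)$. This contradicts (20) and proves (6).

**Non-invariant identifiers.** Let an arbitrary identifier satisfy (2). Add $p+1$ auxiliary regular observations, and apply the identifier to $X_1,\dots,X_n$ written in the affine coordinates that these points determine. Conditioning on the auxiliary points shows that (2) is preserved.

The resulting rule is an affine invariant function of all $n+p+1$ points. The proof above applies to it, with $p+1$ more rows in the regression. This replaces $s=n-r$ by $s=n-r+p+1$. ∎

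### Proof of Theorem 4.2

For $\delta\in(0,1)$, let $x_n'$ be the border corresponding to $\alpha_n'=(1+\delta)\alpha_n$. By (F4),

$$c\delta/\sqrt\ell\le x_n-x_n'\le C\delta/\sqrt\ell .$$

Suppose that $p\ell\ln r=o(n)$. For fixed $\delta$ and $b$, the distance (1) computed with $\alpha_n'$ equals

$$x_n'+O\big(p\sqrt\ell/n+\sqrt{(p/n)\ln r}\big)=x_n'+o(\ell^{-1/2}).$$

For large $n$ this is less than $x_n-2\varepsilon_n$. By Theorem 3.2, $D_{NO}\le(1+\delta)m\alpha_n$ and $D_{ON}\le b$ on $\mathcal M(r,x_n)$. Letting $\delta$ and $b$ tend to zero sufficiently slowly gives the required identifiers.

Conversely, suppose that $p\ell\ln r\ge c_0n$ along a subsequence. Apply the last assertion of Theorem 4.1 with $\alpha_n'$ and $b=1$. Since $\ln r_1\sim\ln r$, its lower bound is at least $x_n'+c_1/\sqrt\ell$, where $c_1>0$ does not depend on $\delta$. For small $\delta$ this exceeds $x_n$. Hence, for large $n$ in this subsequence, no identifier has both $D_{NO}\le(1+\delta)m\alpha_n$ and $D_{ON}\le1$ on $\mathcal M(r,x_n)$. ∎
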